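# MIXER WIDTH DETERMINES THE LIMITING RATIO OF GREEDY FAULT SEARCH IN ROBUST VALUE FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fault-robust value factorization searches, in every Bellman backup, for the agents whose stalling lowers the team value most. KW-DRO does this greedily and guarantees a $1-1/e$ fraction of the worst damage for single-hidden-layer convex monotone QMIX mixers. We show that this constant is not tight at any finite width. With $E\ge2$ hidden units, the worst-case ratio is at least $1-(1-\frac1{2E})^{2E}$ at every fault budget, and it converges to exactly $1-(1-1/E)^E$ as the budget grows. If greedy search receives $\tau<E$ times the adversary's budget, the limit is $1-(1-\tau/E)^E$. ELU mixers match these limits. Width also governs long horizons. For rewards in $[0,1]$ and effective horizon $H$, a representable fixed point of the greedy backup at radius $E\rho+E\ln(H/\varepsilon)$ overstates its policy's radius-$\rho$ robust value by at most $\varepsilon H$, provided the support limit accommodates that radius. The factor $E$ multiplying $\rho$ cannot be reduced.

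## 1 INTRODUCTION

A robot fleet trained against actuator stalls is prepared for the faults that its training adversary can find. KW-DRO (Anonymous, 2026) lets that adversary stall at most $K$ agents at once and at most $\rho$ in expectation. It selects agents one at a time by their marginal effect on a QMIX mixer (Rashid et al., 2020), then randomizes over the resulting prefixes. The damage is monotone submodular, so the theorem of Nemhauser et al. (1978) gives the ratio $\alpha_K$, where

$$\alpha_m\triangleq1-(1-1/m)^m\ \downarrow\ 1-1/e .$$

That analysis uses the architecture only to establish submodularity. Yet a mixer has a fixed number $E$ of hidden units, whereas the usual tight examples for greedy selection need more units as the budget grows. Each unit may apply a curved function to arbitrary real weights, so it is not evident that having few units helps.

We show that it does, and by how much. **At large budgets, the width takes the place of the budget in the classical formula:** the worst-case ratio converges to $\alpha_E$. The classical charging argument bounds each optimal agent's charge by the area under a curve. In a mixer of width $E$, all but $E$ of these agents can be charged only the area of $E$ rectangles beneath that curve.

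Our contributions are:

- **A width-dependent guarantee.** For the unchanged greedy algorithm and every convex monotone single-hidden-layer mixer, we bound the radius needed to recover a given fraction of the worst damage (Section 3.2).
- **Matching mixers.** Explicit ELU mixers show that the resulting trade-off between radius and damage is asymptotically exact at every width $E\ge2$ (Sections 3.3–3.4).
- **A sharp threshold for fixed points.** Multiplying the radius by $E$ and adding a term logarithmic in the horizon makes representable greedy fixed points nearly pessimistic. Every smaller multiplier fails on a two-state MDP (Section 4).

## 2 RELATED WORK

**Robust value factorization.** Rectangular ambiguity sets admit robust dynamic programming (Iyengar, 2005), and Qu et al. (2026) combine them with decentralized greedy action selection. The fault model, the greedy backup, and its submodularity analysis are due to Anonymous (2026). That paper compares the greedy and full backups on a common value function and gives no guarantee at a greedy fixed point.

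**Sums of concave functions.** Mixer damage is a sum of concave functions of nonnegative additive weights, a standard submodular class (Bilmes & Bai, 2017). Known improvements on $1-1/e$ use bounded curvature (Conforti & Cornuéjols, 1984), or the shape of the concave function together with relaxation and rounding (Barman et al., 2021). With an unrestricted number of terms, greedy can be held arbitrarily close to $1-1/e$ even on multi-coverage instances (Fahrbach et al., 2026). Our bound depends on the number of terms and assumes nothing further about their shape or curvature.

**Charging arguments and positioning.** Pricing each greedy gain by its reciprocal comes from the analysis of covering problems (Chvátal, 1979; Dobson, 1982; Fisher & Wolsey, 1982; Wolsey, 1982), and our proof follows that scheme. The new step replaces the logarithmic charge by an $E$-rectangle charge for all but $E$ agents. Our benchmark is the expected-cardinality relaxation, which can exceed the best single set (Badanidiyuru et al., 2012). The guarantees therefore cover ordinary cardinality-constrained maximization as well.

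## 3 THEORY: GREEDY FAULT SELECTION AT FINITE WIDTH

Appendix A contains all proofs.

### 3.1 Mixers and Fault Damage

**Definition 1 (Width-$E$ mixer).** *A width-$E$ mixer on agents $\mathcal N=\{1,\dots,N\}$ has the form*

$$f(\boldsymbol q)=\sum_{e=1}^E w_2^e\,\sigma\Big(\sum_i W_1^{ie}q_i+b_1^e\Big)+b_2,$$

*where $W_1,\boldsymbol w_2\ge0$, the weights and biases do not depend on $\boldsymbol q$, and $\sigma:\mathbb R\to\mathbb R$ is convex and nondecreasing.*

Stalling agent $i$ lowers its utility from $q_i$ to $\tilde q_i\le q_i$. Let $\boldsymbol q^S$ be the utility vector when the set $S$ stalls. The damage $g(S)=f(\boldsymbol q)-f(\boldsymbol q^S)$ equals

$$g(S)=\sum_{e=1}^E\phi_e\big(w_e(S)\big),\qquad w_e(S)=\sum_{i\in S}w_{ie}. \tag{1}$$

Here $w_{ie}=W_1^{ie}(q_i-\tilde q_i)\ge0$ and $\phi_e(y)=w_2^e[\sigma(z_e)-\sigma(z_e-y)]$, with $z_e$ the nominal preactivation. Each $\phi_e$ is continuous, concave, nondecreasing, and zero at zero. Theorem 1 uses only these properties.

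Greedy search starts from $S_0=\emptyset$ and repeatedly adds an agent of largest marginal damage, breaking ties arbitrarily. Its gains $d_t=g(S_t)-g(S_{t-1})$ are nonincreasing. At radius $0<r\le K$, the best randomization over its prefixes therefore achieves

$$\mathcal D^{\rm gr}(r)=g(S_k)-(k-r)d_k,\qquad k=\lceil r\rceil. \tag{2}$$

The full adversary achieves

$$\mathcal D^\star(\rho)=\max\big\{\mathbb E\,g(S):\ |S|\le K\text{ almost surely},\ \mathbb E|S|\le\rho\big\}.$$

### 3.2 Core Result: A Width-Dependent Guarantee

For $0<\beta<1$ and real $m>0$, define

$$L_m(\beta)\triangleq m\,(1-\beta^{1/m}).$$

This quantity is increasing and concave in $m$, and it is at most $\min\{m,\ln(1/\beta)\}$. For $m>1$ it satisfies $L_m(1-\alpha_m)=1$.

**Theorem 1 (Radius needed at width $E$).** *Let $g$ be the damage of a width-$E$ mixer. Let $\rho>0$, $0<r\le K$ and $0<\beta<1$, and put $k=\lceil r\rceil$ and $m=\min(k,E)$. If*

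$$r\ \ge\ \rho L_m(\beta)+\min(\rho,E)\big(L_k(\beta)-L_m(\beta)\big), \tag{3}$$

*then $\mathcal D^{\rm gr}(r)\ge(1-\beta)\,\mathcal D^\star(\rho)$. In particular, this holds whenever*

$$r\ \ge\ \rho E(1-\beta^{1/E})+E\ln(1/\beta). \tag{4}$$

Submodularity alone gives the sufficient radius $\rho\ln(1/\beta)$. In (4), the coefficient of $\rho$ stays below $E$ however small $\beta$ becomes.

To see where width enters, fix a competing fault set and charge its agents for the damage that greedy collects. Suppose an agent's weight in some unit is infinitesimal. Its charge from that unit is then at most its marginal damage there at a single time, multiplied by the price at that time. With $E$ units, only $E$ times matter. Finite weights break this argument, because an agent's marginal damage depends on the part of $\phi_e$ that greedy has not yet reached. We show that one agent per unit can absorb the entire discrepancy.

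### 3.3 Mixers That Match the Guarantee

**Theorem 2 (Hard mixers).** *Let $\sigma$ be ELU, ReLU or softplus, let $E\ge2$, and let $\eta>0$. In each case below there are a width-$E$ mixer and a set $O$ such that $g(\mathcal N)=1$, $g(O)\ge1-\eta$, $N=|O|+k$, and the stated bound holds under every tie-breaking rule.*

*(a) For integers $1\le m\le E$ and $1\le k_1,\dots,k_m<n$, with $k=\sum_ek_e$,*

$$|O|=n,\qquad g(S_k)\le1-\prod_{e=1}^m(1-k_e/n)+\eta .$$

*(b) For any integer $k\ge1$,*

$$|O|=E,\qquad g(S_k)\le1-(1-1/E)^k+\eta .$$

In (a), each agent of $O$ affects every unit slightly, and decoy agents lead greedy to saturate the units one after another. Part (b) is the classical tight example (Cornuéjols et al., 1977) written as a mixer. It shows that for $\rho\ge E$, guaranteeing a fraction $1-\beta$ requires $\lceil r\rceil\ge(E-1)\ln(1/\beta)$. Neither term of (4) can therefore be dropped.

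### 3.4 How Far the Ratio Can Be Improved

Let $A_E(r,\rho)$ be the infimum of $\mathcal D^{\rm gr}(r)/\mathcal D^\star(\rho)$ over width-$E$ instances with $N\ge K\ge\max(r,\rho)$ and $\mathcal D^\star(\rho)>0$.

**Corollary 3 (Worst-case ratio).** *Let $E\ge2$.*

*(i) For every $\rho>0$, $\ A_E(\rho,\rho)\ge\max\{\alpha_{2E},\ \alpha_E-1/\rho\}$.*

*(ii) $A_E(k,k)=\alpha_k$ for integers $2\le k\le E$, and $A_E(k,k)\le\alpha_E$ for every positive multiple $k$ of $E$.*

*(iii) For every $0<\tau<E$,*

$$\lim_{\rho\to\infty}A_E(\tau\rho,\rho)=1-(1-\tau/E)^E .$$

*The same statements hold for ELU mixers alone, and for integer $\rho$ with $\max_{|S|\le\rho}g(S)$ in place of $\mathcal D^\star(\rho)$.*

The best constant valid at all budgets thus exceeds $1-1/e\approx0.6321$ by $\Theta(1/E)$. Table 1 shows that the improvement is substantial for narrow mixers. At QMIX's original width of 32, no analysis of this greedy rule can raise that constant by as much as $0.006$.

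*Table 1: Worst-case greedy ratio by width, rounded to four decimals.*

| Width $E$ | 2 | 4 | 8 | 32 |
|---|---|---|---|---|
| Guarantee at every budget, $\alpha_{2E}$ | 0.6836 | 0.6564 | 0.6439 | 0.6350 |
| Exact large-budget limit, $\alpha_E$ | 0.7500 | 0.6836 | 0.6564 | 0.6379 |

## 4 FIXED POINTS: WIDTH IS THE RADIUS INFLATION FACTOR

Consider a finite cooperative MDP with rewards in $[0,1]$, discount $\gamma$, and $H=1/(1-\gamma)$. Call $Q$ *representable* if at every state it is a width-$E$ mixer of per-agent action utilities. Its decentralized policy $\pi$ maximizes each utility, and a stalled agent plays `noop`. At radius $r\le K$, the greedy backup reports the state value

$$U_Q(s)=\max_{\boldsymbol a}Q(s,\boldsymbol a)-\mathcal D^{\rm gr}_s(r).$$

A *greedy fixed point* is a representable $Q$ with $Q(s,\boldsymbol a)=R(s,\boldsymbol a)+\gamma\,\mathbb E\,U_Q(s')$ everywhere.

Let $U^\pi_\rho(s)$ be the worst expected discounted return of $\pi$ from $s$ against the following adversary. At every step, it draws the stalled set from a law with $|S|\le K$ and $\mathbb E|S|\le\rho$, and this law may depend on the history.

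**Theorem 4 (Inflation threshold).** *Let $E\ge2$ and $0<\varepsilon<1$.*

*(a) If $E\rho+E\ln(H/\varepsilon)\le r\le K$, then every greedy fixed point satisfies $U_Q\le U^\pi_\rho+\varepsilon H$ at every state.*

*(b) For every $0<\tau<E$ there is an $H$ such that the following holds for all sufficiently large integers $\rho$. Some two-state MDP with $K=N$ has an ELU greedy fixed point at radius $r=\tau\rho$ with $U_Q(s)\ge(1-\varepsilon)H$ at a state $s$ where every policy has radius-$\rho$ robust value at most $\varepsilon H$.*

For fixed $H$ and $\varepsilon$, every multiplier above $E$ meets the lower bound on $r$ in (a) once $\rho$ is large. Every multiplier below $E$ can be wrong by almost the whole value range. This includes the uninflated choice $r=\rho$, despite its constant-factor guarantee for a single backup. Part (a) does not assert that a fixed point exists or that training finds one.

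## 5 CONCLUSION

For single-hidden-layer convex monotone mixers, width determines the worst case of greedy fault search at large budgets. The limiting ratio is $\alpha_E$, and the threshold radius multiplier for long-horizon pessimism is $E$. The hard instances constrain the greedy rule only, and other search procedures may do better on them.

We have not determined the exact ratio at finite budgets $k>E$. When $E$ divides $k$, it lies between $\alpha_E-1/k$ and $\alpha_E$, and we conjecture that it equals $\alpha_E$.

## REFERENCES

Anonymous. K-sparse Wasserstein distributionally robust value factorization for cooperative MARL. Submission to ICLR 2027, 2026.

A. Badanidiyuru, S. Dobzinski, and S. Oren. Optimization with demand oracles. In *ACM Conference on Electronic Commerce*, 2012.

S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021.

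J. Bilmes and W. Bai. Deep submodular functions. arXiv:1701.08939, 2017.

V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3), 1979.

M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm. *Discrete Applied Mathematics*, 7(3), 1984.

G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser. Location of bank accounts to optimize float. *Management Science*, 23(8), 1977.

G. Dobson. Worst-case analysis of greedy heuristics for integer programming with nonnegative data. *Mathematics of Operations Research*, 7(4), 1982.

M. Fahrbach, M. Liaee, and M. Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900, 2026.

M. L. Fisher and L. A. Wolsey. On the greedy heuristic for continuous covering and packing problems. *SIAM Journal on Algebraic and Discrete Methods*, 3(4), 1982.

G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2), 2005.

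G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

C. Qu, C. Yeh, K. Panaganti, E. Mazumdar, and A. Wierman. Distributionally robust cooperative multi-agent reinforcement learning via robust value factorization. arXiv:2602.11437, 2026.

T. Rashid, M. Samvelyan, C. Schroeder de Witt, G. Farquhar, J. Foerster, and S. Whiteson. Monotonic value function factorisation for deep multi-agent reinforcement learning. *Journal of Machine Learning Research*, 21(178), 2020.

L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2(4), 1982.

## A PROOFS

### A.1 Setup and Prices

Fix $\beta\in(0,1)$, a step count $1\le k\le K$, and a nonempty set $O\subseteq\mathcal N$, which may intersect the greedy chain. Assume $\delta\triangleq d_k>0$. Appendix A.4 treats the degenerate cases.

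Define the nonincreasing function

$$\kappa(x)=\big(\min\{1,1/x\}-\beta\big)_+,\qquad\kappa(0)=1-\beta .$$

Give step $t\in\{1,\dots,k\}$ the price $\kappa_t=\kappa(d_t/\delta)$, and set $\kappa_0=0$. Then $0=\kappa_0\le\kappa_1\le\dots\le\kappa_k=1-\beta$.

The marginal damage of agent $o$ in unit $e$ just before step $t$ is

$$\mu_{eo}(t)=\phi_e\big(w_e(S_{t-1}\cup\{o\})\big)-\phi_e\big(w_e(S_{t-1})\big).$$

It is nonnegative and nonincreasing in $t$, and it vanishes after $o$ has been selected. The greedy rule gives

$$\sum_e\mu_{eo}(t)\le d_t. \tag{5}$$

We use two kinds of charge:

$$X_{eo}=\max_{1\le t\le k}\kappa_t\,\mu_{eo}(t),\qquad I_{eo}=\sum_{t=1}^k(\kappa_t-\kappa_{t-1})\,\mu_{eo}(t).$$

Because $\mu_{eo}$ is nonincreasing, the first $t$ terms of $I_{eo}$ sum to at least $\kappa_t\mu_{eo}(t)$. Hence $X_{eo}\le I_{eo}$.

### A.2 The Total Charge of One Agent

**Lemma 5 (Staircases).** *If $x_1\ge\dots\ge x_m\ge x_{m+1}=0$, then $\sum_{j=1}^m(x_j-x_{j+1})\kappa(x_j)\le L_m(\beta)$.*

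*Proof.* The sum is the area of the union of the rectangles $[0,x_j]\times[0,\kappa(x_j)]$ for $j\le m$. Raising an $x_j<1$ to $1$ enlarges its rectangle, and a rectangle with $x_j\ge1/\beta$ has height zero. We may therefore assume $x_1,\dots,x_m\in[1,1/\beta]$. The sum then equals

$$m-\Big(\beta x_1+\sum_{j<m}\frac{x_{j+1}}{x_j}\Big).$$

The $m$ terms in parentheses have product $\beta x_m\ge\beta$. By the AM–GM inequality, they sum to at least $m\beta^{1/m}$. □

**Lemma 6 (Charges per agent).** *Every agent $o$ satisfies*

$$\sum_eI_{eo}\le\delta L_k(\beta),\qquad\sum_eX_{eo}\le\delta L_{\min(k,E)}(\beta).$$

*Proof.* Put $x_t=d_t/\delta$ for $t\le k$ and $x_{k+1}=0$. By (5), summation by parts, and Lemma 5,

$$\sum_eI_{eo}\le\sum_{t=1}^k(\kappa_t-\kappa_{t-1})d_t=\delta\sum_{t=1}^k(x_t-x_{t+1})\kappa(x_t)\le\delta L_k(\beta).$$

The same bound holds for $\sum_eX_{eo}$, so it remains to bound that sum by $\delta L_E(\beta)$.

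Let $t_e$ attain the maximum defining $X_{eo}$, and relabel the units so that $t_1\le\dots\le t_E$. Put $x'_e=\delta^{-1}\sum_{j\ge e}\mu_{jo}(t_j)$ and $x'_{E+1}=0$. Monotonicity of the marginals and (5) give

$$\delta x'_e\le\sum_{j\ge e}\mu_{jo}(t_e)\le d_{t_e}.$$

Thus $\kappa_{t_e}\le\kappa(x'_e)$, and so $X_{eo}\le\delta(x'_e-x'_{e+1})\kappa(x'_e)$. Lemma 5 with $m=E$ finishes the proof. □

### A.3 One Exceptional Agent per Hidden Unit

Fix a unit $e$ and suppress its index. Put $v=w(O)$, put $y_t=w(S_t)$ for $0\le t<k$, and set $y_k=\infty$. For $y\ge0$, let $t(y)$ be the index $t$ with $y_{t-1}\le y<y_t$. With $\phi'$ denoting the right derivative, define the unit's priced damage

$$C=\int_0^v\kappa_{t(y)}\,\phi'(y)\,dy .$$

**Lemma 7 (Paying for one unit).** *Some $h\in O$ satisfies $C\le I_h+\sum_{o\in O\setminus\{h\}}X_o$.*

*Proof.* **Step 1: agents selected by greedy.** Let $J$ be the set of agents of $O$ that are selected at a step $t<k$ with $y_t\le v$. For such an agent $o$, the interval $[y_{t-1},y_t)$ has length $w_o$ and contributes $\kappa_t\mu_o(t)\le X_o$ to $C$.

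Delete these intervals from $[0,v)$, and call the remainder $Z$. Its length is $\ell=w(P)$, where $P=O\setminus J$. If $\ell=0$, any $h\in O$ works because $X_h\le I_h$. Assume from now on that $\ell>0$.

If an agent $o\in P$ is selected at a step $s<k$, then $y_s>v$, so $t(y)\le s$ for all $y<v$.nsequently $o\notin S_{t(y)-1}$ for every $o\in P$ and every $y<v$.

**Step 2: closing the gaps.** Let $\zeta:[0,\ell)\to Z$ be the increasing, length-preserving bijection. Put $\theta(u)=t(\zeta(u))$ and $a(u)=\phi'(\zeta(u))$, and extend $a$ by zero on $[\ell,\infty)$. Then $a$ is nonincreasing, and $a(u+s)\le\phi'(\zeta(u)+s)$ for $u<\ell$ and $s\ge0$.

For $o\in P$ and $u<\ell$, it follows that

$$\int_u^{u+w_o}a(s)\,ds\ \le\ \phi(\zeta(u)+w_o)-\phi(\zeta(u))\ \le\ \mu_o(\theta(u)). \tag{6}$$

The second inequality uses concavity, $\zeta(u)\ge y_{\theta(u)-1}$, and $o\notin S_{\theta(u)-1}$.

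**Step 3: shifting by the largest weight.** Choose $h\in P$ of largest weight. The contribution of $Z$ to $C$ equals

$$\int_0^\ell\kappa_{\theta(u)}\,a(u+w_h)\,du+\int_0^\ell\kappa_{\theta(u)}\big[a(u)-a(u+w_h)\big]\,du. \tag{7}$$

Let $M$ be the supremum of the first integrand. For $o\in P$ we have $w_o\le w_h$, so (6) gives $w_o\,a(u+w_h)\le\mu_o(\theta(u))$. Hence $w_oM\le X_o$. The first integrand vanishes for $u\ge\ell-w_h$, so its integral is at most

$$(\ell-w_h)M=\sum_{o\in P\setminus\{h\}}w_oM\le\sum_{o\in P\setminus\{h\}}X_o .$$

For the second integral, write $\kappa_{\theta(u)}=\sum_t(\kappa_t-\kappa_{t-1})\mathbf 1\{\theta(u)\ge t\}$. Each set $\{u:\theta(u)\ge t\}$ is either empty or an interval $[u_t,\ell)$. In the latter case, (6) gives

$$\int_{u_t}^\ell\big[a(u)-a(u+w_h)\big]\,du=\int_{u_t}^{u_t+w_h}a(u)\,du\le\mu_h(\theta(u_t))\le\mu_h(t).$$

The second integral in (7) is therefore at most $I_h$. Adding the contributions from Step 1 proves the lemma. □

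### A.4 Proof of Theorem 1 (Radius Needed at Width $E$)

Write $L_j$ for $L_j(\beta)$, let $m=\min(k,E)$, and define

$$c(x)=xL_m+\min(x,E)(L_k-L_m).$$

We claim that every set $O$ satisfies

$$(1-\beta)\,g(O)\le g(S_k)+d_k\big(c(|O|)-k\big). \tag{8}$$

If $O$ is empty, this follows from $g(S_k)\ge kd_k$. If $d_k=0$, every marginal at $S_{k-1}$ vanishes, so submodularity gives $g(O)\le g(S_k)$. Otherwise the setup of Appendix A.1 applies.

**Upper bound on the priced damage.** Apply Lemma 7 to every unit. At most $\min(|O|,E)$ agents are exceptional in some unit. Each of them pays at most $\sum_eI_{eo}$ in total, and every other agent pays $\sum_eX_{eo}$. Lemma 6 gives

$$\sum_eC_e\le\delta\,c(|O|).$$

**Lower bound on the priced damage.** We have $1-\beta-\kappa_t\ge0$ for all $t$, with equality at $t=k$. Hence each unit satisfies

$$C_e\ge(1-\beta)\phi_e(w_e(O))-\sum_{t=1}^k(1-\beta-\kappa_t)\big[\phi_e(w_e(S_t))-\phi_e(w_e(S_{t-1}))\big].$$

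Since $\kappa_t\ge\delta/d_t-\beta$, we also have $(1-\beta-\kappa_t)d_t\le d_t-\delta$. Summing over the units gives

$$\sum_eC_e\ge(1-\beta)g(O)-g(S_k)+k\delta .$$

The two bounds prove (8).

**Randomized fault sets.** Take $k=\lceil r\rceil$ and draw $O$ from an optimal law at radius $\rho$. The function $c$ is concave and nondecreasing, so (3) gives $\mathbb E\,c(|O|)\le c(\rho)\le r$. Taking expectations in (8) and using (2),

$$(1-\beta)\mathcal D^\star(\rho)\le g(S_k)-(k-r)d_k=\mathcal D^{\rm gr}(r).$$

Finally, (4) implies (3) because $L_m\le L_E$ and $L_k\le\ln(1/\beta)$. □

### A.5 Proof of Theorem 2 (Hard Mixers)

We first construct functions of the form

$$g_0(S)=\sum_e\min\{c_e,w_e(S)\},\qquad\sum_ec_e=1,$$

and then realize them with the required activation.

**Part (a).** Put $R_0=1$ and $R_e=R_{e-1}(1-k_e/n)$ for $1\le e\le m$. Use the capacities $c_e=R_{e-1}-R_e$ for $e<m$ and $c_m=R_{m-1}$, so that $\sum_{j\ge e}c_j=R_{e-1}$. Any further units have zero output weight. Fix a small $\xi>0$ and create two kinds of agent:

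- The $n$ agents of $O$ each have weight $(1-\xi)c_e/n$ in every unit $e$.
- For each $e$, there are $k_e$ decoys of type $e$, each with weight $R_{e-1}/n$ in unit $e$ and zero elsewhere.

Then $g_0(O)=1-\xi$. The decoys of type $e$ fill unit $e$ exactly when $e<m$, and they stay within its capacity when $e=m$.

Suppose greedy has selected all decoys of types below $e$, fewer than $k_e$ of type $e$, and nothing else. A remaining type-$e$ decoy gains $R_{e-1}/n$. A decoy of a later type gains at most $R_e/n$, and an agent of $O$ gains at most $(1-\xi)R_{e-1}/n$. Greedy therefore strictly prefers type $e$. By induction it selects exactly the $k$ decoys, and $g_0(S_k)=1-R_m$.

**Part (b).** Give every unit capacity $1/E$. Let $O$ contain one agent per unit, with weight $1/E$ in that unit only. Fix $p>0$ slightly below $1-1/E$. For $1\le t\le k$, give decoy $t$ weight $(1-p)p^{t-1}/E$ in every unit.

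After the first $t-1$ decoys, each unit has capacity $p^{t-1}/E$ left. Decoy $t$ gains $(1-p)p^{t-1}$. This strictly exceeds the gain of every later decoy, and also the gain $p^{t-1}/E$ of an agent of $O$. Thus $g_0(S_k)=1-p^k$, while $g_0(O)=1$.

**Realization.** Set $q_i=1$ and $\tilde q_i=0$, and define

$$f_\lambda(\boldsymbol x)=\sum_e\lambda^{-1}\sigma\Big(\lambda\Big[c_e-\sum_iw_{ie}(1-x_i)\Big]\Big).$$

This is a width-$E$ mixer. For each listed activation, $\sigma(z)-z_+$ is bounded, so the damage of $f_\lambda$ converges uniformly to $g_0$ as $\lambda\to\infty$.

The finitely many strict comparisons above persist for large $\lambda$, and decoys of the same type remain interchangeable. Greedy therefore selects the same set $S_k$. Rescale the output weights so that $g(\mathcal N)=1$. Since $g_0(O)\le g_0(\mathcal N)\le1$, the scale factor is arbitrarily close to one when $\xi$ is small and $\lambda$ is large. Choosing $\xi$ or $p$ first, and then $\lambda$, gives both claims. □

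### A.6 Proof of Corollary 3 (Worst-Case Ratio)

**Part (i).** Take $r=\rho$. If $\rho\le E$, condition (3) reads $L_k(\beta)\le1$. This holds at $\beta=1-\alpha_E$, so the ratio is at least $\alpha_E$.

If $\rho>E$, put $x=E/\rho$. The condition becomes

$$(1-x)L_E(\beta)+xL_k(\beta)\le1. \tag{10}$$

By concavity of $L_m$ in $m$, the left side is at most $L_{E+x(k-E)}(\beta)$. This is at most $L_{2E}(\beta)$ because $k-E\le\rho$. Hence (10) holds at $\beta=1-\alpha_{2E}$.

Next take $\beta=1-\alpha_E+1/\rho$, which lies in $(1/4,1)$. Then $\ell=\ln(1/\beta)<\sqrt2$, and

$$L_k(\beta)-L_E(\beta)\le\ell-E(1-e^{-\ell/E})\le\frac{\ell^2}{2E}\le\frac1E .$$

Moreover $L_E'(\beta)=-\beta^{1/E-1}\le-1$ on $(0,1)$, so $L_E(\beta)\le1-1/\rho$. The left side of (10) is thus at most $1-1/\rho+x/E=1$.

**Part (ii).** For $2\le k\le E$, condition (3) holds with $r=\rho=k$ and $\beta=1-\alpha_k$. For the upper bounds, apply Theorem 2(a) with $n=k$ and $K=N$, and let $\eta\to0$. Use $k$ parts of size one when $k\le E$, and $E$ parts of size $k/E$ when $E$ divides $k$.

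**Part (iii).** If $(1-\tau/E)^E<\beta<1$, then $L_E(\beta)<\tau$. Condition (4) then holds with $r=\tau\rho$ for all large $\rho$, which gives the lower limit.

For the upper limit, apply Theorem 2(a) with $m=E$, $n=\lfloor\rho\rfloor$, $k_e=\lceil\tau\rho/E\rceil$, and $K=N$. For large $\rho$ we have $k_e<n$. Also $\mathcal D^{\rm gr}(\tau\rho)\le g(S_k)$, and $\prod_e(1-k_e/n)\to(1-\tau/E)^E$.

All upper bounds can use ELU, and each compares greedy with a single set $O$. The lower bounds hold for every mixer and compare greedy with $\mathcal D^\star(\rho)\ge\max_{|S|\le\rho}g(S)$. This proves the final sentence of the corollary. □

### A.7 Proof of Theorem 4 (Inflation Threshold)

**Part (a).** The value $U_Q(s)$ is a convex combination of entries of $Q(s,\cdot)$. The fixed-point equation therefore gives $\max Q\le1+\gamma\max Q$ and $\min Q\ge\gamma\min Q$. Hence $0\le Q\le H$ and $\mathcal D^\star_s(\rho)\le H$.

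Set $\beta=\varepsilon/H$. Condition (4) holds, so $\mathcal D_s^{\rm gr}(r)\ge\mathcal D^\star_s(\rho)-\varepsilon$ at every state.

Let $\pi^S(s)$ be the joint action of $\pi$ with the agents in $S$ replaced by `noop`. Monotonicity of the mixer gives $Q(s,\pi^S(s))=\max_{\boldsymbol a}Q(s,\boldsymbol a)-g_s(S)$. Every admissible fault law thus satisfies

$$U_Q(s)\le\mathbb E\,Q(s,\pi^S(s))+\varepsilon=\mathbb E\big[R(s,\pi^S(s))+\gamma U_Q(s')\big]+\varepsilon .$$

Iterating along any adversary's trajectory bounds $U_Q(s)$ by the expected discounted return plus $\varepsilon H$.

**Part (b).** Put

$$b=\tfrac12(1-\tau/E)^E,\qquad H=\frac1{b\varepsilon},\qquad\eta=\min\{\varepsilon/H,\ b/2\}.$$

For every large integer $\rho$, the instance used in Corollary 3(iii) gives an ELU damage function $g$ and a set $O$ of size $\rho$ with

$$g(\mathcal N)=1,\qquad g(O)\ge1-\eta,\qquad D\triangleq\mathcal D^{\rm gr}(\tau\rho)\le1-b .$$

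Give each agent the actions `work` and `noop`, with utilities $1$ and $0$. Identify a joint action with its set $S$ of idle agents. State $1$ is absorbing and pays reward $1$. State $0$ pays nothing and moves to state $1$ with probability $1-g(S)$.

Put $\Delta=1/(1-\gamma D)\le1/b$, and define

$$Q(1,S)=H,\qquad Q(0,S)=\gamma\big(H-\Delta g(S)\big).$$

This $Q$ is representable. Its damage at state $0$ is $\gamma\Delta g$, which has the same greedy choices as $g$. Therefore $U_Q(1)=H$ and

$$U_Q(0)=\gamma H-\gamma\Delta D=H-\Delta\ge(1-\varepsilon)H .$$

Since $Q(0,S)=\gamma\big[g(S)U_Q(0)+(1-g(S))U_Q(1)\big]$ and $Q(1,S)=1+\gamma U_Q(1)$, the function $Q$ is a greedy fixed point.

Now let the adversary stall $O$ at every step. Whatever the team does, it leaves state $0$ with probability at most $\eta$ per step. Its expected return from state $0$ is at most $\sum_{t\ge0}\gamma^t\,t\eta\le\eta H^2\le\varepsilon H$. □
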